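# A Short Proof of the Reconstruction Error Rate of Kernel PCA in Large Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the sharp rate $d^{-(q+1)(1-s)}$ for the reconstruction error of kernel PCA in the interpolation space norm $[\mathcal H]^s$, for inner product kernels on the sphere with $n\asymp d^\gamma$ samples. The error at $s=0$ is the squared Hilbert–Schmidt norm of a compression of the covariance operator, so the triangle inequality controls it. The other values of $s$ follow from the arithmetic–geometric mean inequality, and the lower bound follows from the Eckart–Young theorem. The proof needs neither an operator Bernstein inequality nor an estimate of individual empirical eigenvalues. It also weakens the hypothesis $q\le\lfloor\gamma/2\rfloor$ to $q+1\le\gamma$ and reduces the failure probability.

## 1 Introduction

Principal component analysis (PCA) compresses a random vector by projecting it onto the leading $\ell$ eigenvectors of its covariance matrix. Kernel PCA does the same to the image of the data in a reproducing kernel Hilbert space (RKHS) $\mathcal H$ (Schölkopf et al., 1998). In practice the covariance is estimated from $n$ samples, and the resulting projection is judged by its reconstruction error, the mean squared residual at a new point.

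In large dimensions it matters which norm measures the residual. The manuscript *Bounds on the Reconstruction Error of Kernel PCA with Interpolation Spaces Norms*, cited below as [A], uses the norms $[\mathcal H]^s$, which run from $L_2$ at $s=0$ to $\mathcal H$ at $s=1$. Its main theorem (Theorem 3.8) concerns inner product kernels on the sphere. Suppose that $\ell$ covers the spherical harmonics of degree at most $q$ and leaves out a fixed fraction of those of degree $q+1$. Given enough samples, the population and empirical errors then both have order $d^{-(q+1)(1-s)}$. The purpose of this paper is to prove that theorem by elementary means.

### 1.1 Related Works

**Bounds through relative concentration.** Rudi et al. (2013) compare regularized population and empirical covariances by an operator Bernstein inequality. Sriperumbudur & Sterge (2022) use this approach for weaker norms. The paper [A] points out gaps in both works, and its own proof has four components:

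- a Lagrange multiplier argument for the optimality of the population projection;
- a three-factor bound based on operator Bernstein, under an assumption (C) that $\widehat\lambda_{\ell+1}\le\mathcal C\lambda_{\ell+1}$;
- a verification of (C) through an extension, stated without proof, of a kernel matrix lemma of Lu et al. (2023);
- population eigenvalue estimates quoted from Lu et al. (2023).

The third component can be avoided, because the event $\|B\|\le1/2$ in the proof of Lemma A.2 of [A] already gives (C) with $\mathcal C=2$. The proof shortened in this way still needs the other three. We use none of the four.

**Bounds through additive perturbation.** That low-rank approximation errors are stable without a spectral gap is well known; see Drineas & Ipsen (2019). The closest statistical result is Proposition 2.2 of Reiss & Wahl (2020), which bounds the excess error at $s=1$ by $\sqrt{2\ell}\,\|\widehat\Sigma-\Sigma\|_{\rm HS}$. The concentration bound that we use for this norm is also standard (see Zwald & Blanchard, 2005). Our observation is that at $s=0$ the perturbation bound has no factor depending on $\ell$, and that on the sphere this single case yields the sharp rate for every $s$.

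**Table 1: Comparison of the two proofs of the main theorem**

| | [A] | This paper |
|---|---|---|
| Population optimality | Lagrange multipliers | Eckart–Young |
| Empirical upper bound | three-factor bound and (C) | triangle inequality |
| Probabilistic input | operator Bernstein, kernel matrix spectrum | one variance, McDiarmid |
| Population spectrum | quoted | two Gaussian integrals |
| Range | $q\le\lfloor\gamma/2\rfloor$, $d$ large | $q+1\le\gamma$, $d\ge2$ |
| Failure probability | $\delta+C_1d^\gamma e^{-d^{\gamma-q-1}}$ | $e^{-d^{\gamma-q-1}}$ |

### 1.2 Our Contributions

**A short proof of the large dimensional rate.** Theorem 3.3 contains Theorem 3.8 of [A]. Its entire proof is in Appendices A and B, and includes a two-sentence proof of the optimality theorem of [A] (Theorem 2.5 there). Apart from basic operator theory, we quote only McDiarmid's scalar inequality and textbook properties of harmonic polynomials.

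**The general bounds without operator concentration.** The main theorem no longer depends on Proposition 3.1 of [A]. Since that proposition and its Corollary 3.4 are of independent interest, we recover them in Section 3.3 by a separate elementary argument.

## 2 Preliminaries

**Notations.** We write $\|\cdot\|_{\rm HS}$ for the Hilbert–Schmidt norm, $u\otimes u=\langle u,\cdot\rangle u$, and $A\preceq B$ when $B-A$ is positive semidefinite. The symbols $\lesssim$ and $\asymp$ hide constants whose dependence is specified in each statement.

### 2.1 Kernel Principal Component Analysis

Let $\mathcal H$ be a separable RKHS with a continuous kernel $k$ satisfying $k(x,x)\le\kappa^2$, and put $\Phi(x)=k(x,\cdot)$. For independent $X,X_1,\dots,X_n$ with law $P$, define

$$\Sigma=\mathbb E\,\Phi(X)\otimes\Phi(X),\qquad \widehat\Sigma=\frac1n\sum_{i=1}^n\Phi(X_i)\otimes\Phi(X_i).$$

Both operators are positive and have trace at most $\kappa^2$. Their eigenvalues, in non-increasing order, are $\lambda_j$ and $\widehat\lambda_j$. For $\ell\ge1$, let $\Pi_\ell$ and $\widehat\Pi_\ell$ be the orthogonal projections onto their first $\ell$ eigenvectors. Ties, including those at zero, may be broken in any way.

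If $\mathcal J:\mathcal H\to L_2(P)$ is the inclusion, then $\Sigma=\mathcal J^*\mathcal J$. Hence $\Sigma$ has the same nonzero eigenvalues as $T=\mathcal J\mathcal J^*$, the integral operator on $L_2(P)$ with kernel $k$.

### 2.2 Reconstruction Error with the Interpolation Space Norm

For $0\le s\le1$ and $f\in\mathcal H$, the interpolation norm is $\|f\|_{[\mathcal H]^s}=\|\Sigma^{(1-s)/2}f\|_{\mathcal H}$, with $\Sigma^0=I$. Let $\Pi$ be an orthogonal projection in $\mathcal H$ and $Q=I-\Pi$. Since $\mathbb E\|L\Phi(X)\|^2=\operatorname{tr}(L\Sigma L^*)$ for every bounded $L$, the reconstruction error of $\Pi$ is

$$\mathcal R_s(\Pi):=\mathbb E\|Q\Phi(X)\|_{[\mathcal H]^s}^2=\big\|\Sigma^{(1-s)/2}Q\Sigma^{1/2}\big\|_{\rm HS}^2=\operatorname{tr}\big(Q\Sigma Q\,\Sigma^{1-s}\big).\tag{1}$$

This formula appears in Sriperumbudur & Sterge (2022) and in [A]. Because $Q^2=Q$, the case $s=0$ reads

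$$\mathcal R_0(\Pi)=\|Q\Sigma Q\|_{\rm HS}^2.\tag{2}$$

Following [A], we write $R_{\Sigma,\ell,s}=\mathcal R_s(\Pi_\ell)$ and $R_{\widehat\Sigma,\ell,s}=\mathcal R_s(\widehat\Pi_\ell)$.

**Theorem 2.1** (Theorem 2.5 and Proposition 3.1(i) of [A]). *For every $0\le s\le1$ and every orthogonal projection $\Pi$ of rank $\ell$,*

$$\mathcal R_s(\Pi)\ge R_{\Sigma,\ell,s}=\sum_{j>\ell}\lambda_j^{2-s}.$$

The proof is in Appendix A.1.

## 3 Main Results

### 3.1 Reconstruction Error of the Empirical Kernel PCA

The next proposition reduces every $s$ to $s=0$ and then treats that case. It is proved in Appendix A.2.

**Proposition 3.1.**

*(i) For every orthogonal projection $\Pi$, every $t>0$ and every $0\le s\le1$,*

$$\mathcal R_s(\Pi)\le t^{-s}\max\{\mathcal R_0(\Pi),\,t\,\mathcal R_1(\Pi)\},\qquad \mathcal R_1(\Pi)\le\kappa^2.$$

*(ii) Let $\tau\ge1$. With probability at least $1-e^{-\tau}$, we have $\|\widehat\Sigma-\Sigma\|_{\rm HS}\le2\kappa^2\sqrt{\tau/n}$ and, for all $\ell$,*

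$$\sqrt{R_{\widehat\Sigma,\ell,0}}\le\sqrt{R_{\Sigma,\ell,0}}+4\kappa^2\sqrt{\tau/n}.$$

### 3.2 Kernel PCA in the Large Dimensional Setting

Let $d\ge2$, and let $P$ be uniform on the unit sphere of $\mathbf R^D$. We allow both $D=d$ and $D=d+1$, since [A] uses both conventions. Let $N(q)$ be the total dimension of the spherical harmonics of degrees $0,\dots,q$.

**Assumption 3.2** (Assumption 3.7 of [A]). The kernel is $k(x,y)=\Psi(\langle x,y\rangle)$, where $\Psi(z)=\sum_{i\ge0}a_iz^i$ is a fixed function on $[-1,1]$ and every $a_i$ is positive.

We can then take $\kappa^2=\Psi(1)=\sum_ia_i$.

**Theorem 3.3.** *Suppose that Assumption 3.2 holds, and fix $\gamma\ge1$ and $c_0,c_1>0$. Let the integers $n$, $\ell$ and $q\ge0$ satisfy*

$$n\ge c_1d^\gamma,\qquad q+1\le\gamma,\qquad N(q)\le\ell\le N(q+1)-c_0d^{q+1}.$$

*Then the following hold, with constants depending only on $\Psi,\gamma,c_0,c_1$.*

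*(i) $R_{\Sigma,\ell,s}\asymp d^{-(q+1)(1-s)}$ for all $0\le s\le1$.*

*(ii) With probability at least $1-e^{-d^{\gamma-q-1}}$, simultaneously for all $0\le s\le1$,*

$$R_{\widehat\Sigma,\ell,s}\asymp d^{-(q+1)(1-s)}.$$

The proof is in Appendix A.3.

**Remark 3.4.** Theorem 3.8 of [A] assumes $\gamma>1$ and $q\le\lfloor\gamma/2\rfloor$. These imply $q+1\le\gamma$: this is clear if $q=0$, and otherwise $q+1\le2q\le\gamma$. Its conditions $n\asymp d^\gamma$ and $N(q+1)-\ell\asymp d^{q+1}$ supply $c_1$ and $c_0$, and its failure probability is larger than ours. So Theorem 3.3 implies it in full. The dependence on $\Psi$ and $c_0$, which [A] treats as fixed, is made explicit here.

### 3.3 Effective Dimension and Polynomial Eigenvalue Decay

The two results below play no part in Theorem 3.3 and are proved in Appendix C. We return to a general kernel and put $\mathcal N_\Sigma(t)=\sum_j\lambda_j/(\lambda_j+t)$.

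**Proposition 3.5.** *Let $0<\delta<1$ and $t\ge12\kappa^2\lceil\log(1/\delta)\rceil/n$. With probability at least $1-\delta$, for all $\ell$ and all $0\le s\le1$,*

$$R_{\widehat\Sigma,\ell,s}\le4\,(\widehat\lambda_{\ell+1}+t)^2\,t^{-s}\,\mathcal N_\Sigma(t).$$

Proposition 3.1(ii) of [A] requires $n\ge2$ and $\lambda_{\ell+1}\ge12\kappa^2\log(n/\delta)/n$. As $\lambda_{\ell+1}\le\kappa^2$, this forces $n\ge3$, so $t=\lambda_{\ell+1}$ is admissible above. Under (C) we obtain exactly its bound $4(\mathcal C+1)^2\mathcal N_\Sigma(\lambda_{\ell+1})\lambda_{\ell+1}^{2-s}$.

**Corollary 3.6.** *Suppose that $c_\beta j^{-\beta}\le\lambda_j\le C_\beta j^{-\beta}$ for all $j$, where $\beta>1$, and let $\tau\ge1$. With probability at least $1-e^{-\tau}$:*

- *if $n\ge C\tau\ell^{2\beta}$, then $\widehat\lambda_{\ell+1}\le2\lambda_{\ell+1}$;*
- *if $n\ge\tau\ell^{2\beta-1}$, then $R_{\Sigma,\ell,s}\asymp R_{\widehat\Sigma,\ell,s}\asymp\ell^{1-(2-s)\beta}$ for all $0\le s\le1$.*

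*All constants depend only on $\beta,c_\beta,C_\beta,\kappa$.*

This contains Corollary 3.4 of [A], where both statements assume $n\gtrsim\ell^{2\beta}$.

## 4 Conclusion

On the sphere, the optimal $L_2$ error has order $d^{-(q+1)}$, while the squared Hilbert–Schmidt error of the sample covariance is $O(1/n)$. Once $n\gtrsim d^{q+1}$, the triangle inequality shows that empirical kernel PCA attains the optimal order in $L_2$. Interpolating with the trivial bound in $\mathcal H$ gives the optimal order in every intermediate norm. We do not claim that the condition $n\gtrsim d^{q+1}$ is necessary.

## References

[A] Anonymous. Bounds on the reconstruction error of kernel PCA with interpolation spaces norms. Manuscript under double-blind review.

W. N. Anderson and R. J. Duffin. Series and parallel addition of matrices. *J. Math. Anal. Appl.*, 26, 1969.

P. Drineas and I. C. F. Ipsen. Low-rank matrix approximations do not need a singular value gap. *SIAM J. Matrix Anal. Appl.*, 40, 2019. arXiv:1801.00670.

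C. Eckart and G. Young. The approximation of one matrix by another of lower rank. *Psychometrika*, 1, 1936.

N. El Karoui. The spectrum of kernel random matrices. *Ann. Statist.*, 38, 2010.

W. Lu, H. Zhang, Y. Li, M. Xu, and Q. Lin. Optimal rate of kernel regression in large dimensions. arXiv:2309.04268, 2023.

C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, 1989.

J. Mourtada and L. Rosasco. An elementary analysis of ridge regression with random design. arXiv:2203.08564, 2022.

M. Reiss and M. Wahl. Nonasymptotic upper bounds for the reconstruction error of PCA. *Ann. Statist.*, 48, 2020. arXiv:1609.03779.

A. Rudi, G. D. Canas, and L. Rosasco. On the sample complexity of subspace learning. *NeurIPS*, 2013. arXiv:1408.5032.

B. Schölkopf, A. Smola, and K.-R. Müller. Nonlinear component analysis as a kernel eigenvalue problem. *Neural Computation*, 10, 1998.

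B. K. Sriperumbudur and N. Sterge. Approximate kernel PCA: Computational versus statistical trade-off. *Ann. Statist.*, 50, 2022. arXiv:1706.06296.

E. M. Stein and G. Weiss. *Introduction to Fourier Analysis on Euclidean Spaces*. Princeton University Press, 1971.

L. Zwald and G. Blanchard. On the convergence of eigenspaces in kernel principal component analysis. *NeurIPS*, 2005.

## A Proofs of Main Results

Let $e_\ell(A)$ be the Hilbert–Schmidt distance from $A$ to the set of operators of rank at most $\ell$. For positive $A$, the Eckart–Young theorem (Lemma B.1) says that $e_\ell(A)^2$ is the sum of the squared eigenvalues of $A$ after the first $\ell$.

### A.1 Proof of Theorem 2.1

The operator $\Sigma^{(1-s)/2}\Pi\Sigma^{1/2}$ has rank at most $\ell$, so (1) gives

$$\mathcal R_s(\Pi)=\big\|\Sigma^{1-s/2}-\Sigma^{(1-s)/2}\Pi\Sigma^{1/2}\big\|_{\rm HS}^2\ge e_\ell(\Sigma^{1-s/2})^2=\sum_{j>\ell}\lambda_j^{2-s}.$$

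For $\Pi=\Pi_\ell$ all the operators are diagonal in an eigenbasis of $\Sigma$, and equality holds. $\square$

### A.2 Proof of Proposition 3.1

(i) For $\lambda\ge0$, the weighted arithmetic–geometric mean inequality gives $t^s\lambda^{1-s}\le(1-s)\lambda+st$. Hence $t^s\Sigma^{1-s}\preceq(1-s)\Sigma+stI$. Taking the trace against the positive operator $Q\Sigma Q$ and using (1),

$$t^s\mathcal R_s(\Pi)\le(1-s)\mathcal R_0(\Pi)+st\,\mathcal R_1(\Pi)\le\max\{\mathcal R_0(\Pi),\,t\,\mathcal R_1(\Pi)\}.$$

Also $\mathcal R_1(\Pi)=\operatorname{tr}(Q\Sigma Q)\le\operatorname{tr}\Sigma\le\kappa^2$.

(ii) Put $Z=\|\widehat\Sigma-\Sigma\|_{\rm HS}$ and $Q=I-\widehat\Pi_\ell$. The function $e_\ell$ is a distance to a set, so it is 1-Lipschitz. By (2),

$$\sqrt{R_{\widehat\Sigma,\ell,0}}=\|Q\Sigma Q\|_{\rm HS}\le\|Q\widehat\Sigma Q\|_{\rm HS}+Z=e_\ell(\widehat\Sigma)+Z\le e_\ell(\Sigma)+2Z=\sqrt{R_{\Sigma,\ell,0}}+2Z.$$

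It remains to bound $Z$. The operators $\Phi(X_i)\otimes\Phi(X_i)$ are independent, have mean $\Sigma$, and have Hilbert–Schmidt norm at most $\kappa^2$. Thus $\mathbb EZ^2\le\kappa^4/n$. Since

$$\|u\otimes u-v\otimes v\|_{\rm HS}^2=\|u\|^4+\|v\|^4-2\langle u,v\rangle^2,$$

replacing one sample changes $Z$ by at most $\sqrt2\kappa^2/n$. By McDiarmid's inequality (Lemma B.2), with probability at least $1-e^{-\tau}$,

$$Z\le\kappa^2(1+\sqrt\tau)/\sqrt n\le2\kappa^2\sqrt{\tau/n}.\qquad\square$$

### A.3 Proof of Theorem 3.3

Put $m=q+1$ and $t=d^{-m}$, so that the claimed rate is $t^{1-s}$. As is customary for inner product kernels (see El Karoui, 2010), expand $T=\sum_ia_iT_i$, where $T_i$ has kernel $\langle x,y\rangle^i=\langle x^{\otimes i},y^{\otimes i}\rangle$. Each $T_i$ is positive.

Write a standard Gaussian vector in $\mathbf R^D$ as $G=|G|Y$, where $Y\sim P$ is independent of $|G|$. Its radial moments are

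$$\omega_i:=\mathbb E|G|^{2i}=D(D+2)\cdots(D+2i-2)\asymp d^i\qquad(0\le i\le m),$$

with $\omega_0=1$.

**Upper bounds.** The range of $\sum_{i\le q}a_iT_i$ consists of polynomials of degree at most $q$, so its rank is at most $N(q)\le\ell$ (Lemma B.3). The rest of the kernel is bounded in absolute value by $\kappa^2|\langle x,y\rangle|^m$. The Hilbert–Schmidt norm of an integral operator is the $L_2$ norm of its kernel. Hence, by rotation invariance, for any unit vector $x$,

$$R_{\Sigma,\ell,0}=e_\ell(T)^2\le\kappa^4\,\mathbb E\langle x,Y\rangle^{2m}=\kappa^4\,\frac{\mathbb E\langle x,G\rangle^{2m}}{\omega_m}=\kappa^4\,\frac{(2m-1)!!}{\omega_m}\lesssim t.$$

Take $\tau=d^{\gamma-m}\ge1$ in Proposition 3.1(ii). Since $\tau/n\le t/c_1$, we also have $R_{\widehat\Sigma,\ell,0}\lesssim t$ with probability at least $1-e^{-\tau}$. Proposition 3.1(i) turns these two estimates into $R_{\Sigma,\ell,s}\lesssim t^{1-s}$ and $R_{\widehat\Sigma,\ell,s}\lesssim t^{1-s}$ for all $s\in[0,1]$.

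**Lower bounds.** We use the classical Gaussian computation behind Hecke's identity (see Stein & Weiss, 1971, Chapter IV). Let $h$ be a homogeneous harmonic polynomial of degree $i\le m$, and let $|x|=1$ and $z\in\mathbf R$. Completing the square and then using the mean value property,

$$\mathbb E\big[e^{z\langle x,G\rangle}h(G)\big]=e^{z^2/2}\,\mathbb E\,h(G+zx)=e^{z^2/2}z^ih(x).$$

Comparing the coefficients of $z^i$ gives

$$i!\,h(x)=\mathbb E\big[\langle x,G\rangle^ih(G)\big]=\omega_i\,(T_ih)(x).$$

So the positive operator $T_i$ acts as the scalar $i!/\omega_i$ on the spherical harmonics of degree $i$. If $E_i$ is the orthogonal projection onto them, it follows that $T_i\succeq(i!/\omega_i)E_i$. Therefore

$$T\succeq\sum_{i\le m}\frac{a_i\,i!}{\omega_i}E_i\succeq bt\sum_{i\le m}E_i$$

for some $b\in(0,1]$ depending only on $\Psi$ and $\gamma$. By Lemma B.3, $\sum_{i\le m}E_i$ is a projection of rank $N(m)$. The min–max principle gives $\lambda_j\ge bt$ for $j\le N(m)$. By Theorem 2.1, for every sample,

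$$R_{\widehat\Sigma,\ell,s}\ge R_{\Sigma,\ell,s}\ge(N(m)-\ell)(bt)^{2-s}\ge c_0b^2\,t^{1-s}.\qquad\square$$

## B Auxiliary Results

**Lemma B.1** (Schmidt; Eckart & Young, 1936). *If $A$ is a positive Hilbert–Schmidt operator with eigenvalues $\alpha_1\ge\alpha_2\ge\cdots$, then $e_\ell(A)^2=\sum_{j>\ell}\alpha_j^2$.*

*Proof.* Truncating the spectral decomposition attains this value. Conversely, let $B$ have rank at most $\ell$, and let $E$ be the orthogonal projection onto its range. For orthonormal eigenvectors $v_j$ of $A$, the numbers $p_j=\|Ev_j\|^2$ lie in $[0,1]$ and sum to at most $\ell$. Hence $\sum_j\alpha_j^2p_j\le\sum_{j\le\ell}\alpha_j^2$, and

$$\|A-B\|_{\rm HS}^2\ge\|(I-E)A\|_{\rm HS}^2=\sum_j\alpha_j^2(1-p_j)\ge\sum_{j>\ell}\alpha_j^2.\qquad\square$$

**Lemma B.2** (McDiarmid, 1989). *Let $Z$ be a real function of $n$ independent random variables that changes by at most $c$ when any one of them is changed. Then $\mathbb P(Z>\mathbb EZ+x)\le e^{-2x^2/(nc^2)}$ for all $x>0$.*

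**Lemma B.3** (Stein & Weiss, 1971, Chapter IV, §2). *The spherical harmonics of degree $i$ are the restrictions to the sphere of homogeneous harmonic polynomials of degree $i$. Those of different degrees are orthogonal in $L_2(P)$. Those of degrees $0,\dots,q$ span the restrictions of all polynomials of degree at most $q$.*

## C Proofs of the Results in Section 3.3

Both proofs replace $\mathcal R_1\le\kappa^2$ by a finer bound. The operator $M=\Sigma^{1/2}(I-\Pi)\Sigma^{1/2}$ satisfies $0\preceq M\preceq\Sigma$. By (1), $\operatorname{tr}M=\mathcal R_1(\Pi)$ and $\|M\|_{\rm HS}^2=\mathcal R_0(\Pi)$. For $t>0$, Cauchy–Schwarz therefore gives

$$\mathcal R_1(\Pi)=\operatorname{tr}\big(M\Sigma(\Sigma+tI)^{-1}\big)+t\operatorname{tr}\big(M(\Sigma+tI)^{-1}\big)\le\sqrt{\mathcal R_0(\Pi)\,\mathcal N_\Sigma(t)}+t\,\mathcal N_\Sigma(t).\tag{3}$$

### C.1 Proof of Proposition 3.5

Step 1 adapts the exchangeability argument of Mourtada & Rosasco (2022, Lemma 2), with two extra samples in place of one. Step 2 splits the sample, as in median-of-means estimation, and uses a parallel sum inequality (cf. Anderson & Duffin, 1969). Step 3 compares the projection with a resolvent, as in Rudi et al. (2013).

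We may assume $\Sigma\ne0$. Put $p=\lceil\log(1/\delta)\rceil$, $\nu=n/p$, $r=\lfloor\nu\rfloor$ and $\rho=\nu t\ge12\kappa^2$.

**Step 1: one block.** Let $u_1,\dots,u_{r+2}$ be independent copies of $\Phi(X)$, and define

$$A=\rho I+\sum_{i\le r}u_i\otimes u_i,\qquad S=\sum_{i\le r+2}u_i\otimes u_i,\qquad B=\rho I+S,\qquad F=\|\Sigma^{1/2}A^{-1}\Sigma^{1/2}\|_{\rm HS}.$$

For $L\succeq\rho I$ and $\|u\|\le\kappa$, we have $L^{-1}u=(1+\langle u,L^{-1}u\rangle)(L+u\otimes u)^{-1}u$, and the scalar factor lies in $[1,13/12]$. Applying this twice and then using exchangeability,

$$\mathbb EF^2=\mathbb E\langle u_{r+1},A^{-1}u_{r+2}\rangle^2\le\Big(\frac{13}{12}\Big)^4\mathbb E\langle u_{r+1},B^{-1}u_{r+2}\rangle^2\le\Big(\frac{13}{12}\Big)^4\frac{\mathbb E\sum_{i,j}\langle u_i,B^{-1}u_j\rangle^2}{(r+1)(r+2)}.$$

The double sum equals $\operatorname{tr}\big((SB^{-1})^2\big)$, which is at most $\operatorname{tr}g(S)$ for the concave function $g(x)=x/(x+\rho)$. For a unit vector $v$, Jensen's inequality gives $\mathbb E\langle v,g(S)v\rangle\le g(\langle v,\mathbb ES\,v\rangle)$. Summing over an orthonormal eigenbasis of $\Sigma$,

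$$\mathbb E\operatorname{tr}g(S)\le\sum_j\frac{(r+2)\lambda_j}{(r+2)\lambda_j+\nu t}\le\frac{r+2}{\nu}\,\mathcal N_\Sigma(t).$$

Since $r+1\ge\nu$ and $(13/12)^4<4/e$, we obtain $\nu^2\,\mathbb EF^2\le(4/e)\,\mathcal N_\Sigma(t)$.

**Step 2: combining the blocks.** From $p$ disjoint blocks of $r$ samples, form independent copies $(A_b,F_b)$ of $(A,F)$. Then $n(\widehat\Sigma+tI)\succeq\sum_bA_b$. For any weights $w_b$ with sum one,

$$2\langle x,y\rangle-\sum_b\langle y,A_by\rangle=\sum_b\big(2\langle w_bx,y\rangle-\langle y,A_by\rangle\big)\le\sum_bw_b^2\langle x,A_b^{-1}x\rangle.$$

Maximizing over $y$ gives $(\sum_bA_b)^{-1}\preceq\sum_bw_b^2A_b^{-1}$. Choose $w_b$ proportional to $1/F_b$. The Hilbert–Schmidt norm is monotone on positive operators, and the harmonic mean is at most the geometric mean, so

$$W:=\big\|\Sigma^{1/2}(\widehat\Sigma+tI)^{-1}\Sigma^{1/2}\big\|_{\rm HS}\le n\sum_bw_b^2F_b=\frac{n}{\sum_bF_b^{-1}}\le\nu\Big(\prod_bF_b\Big)^{1/p}.$$

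By independence, $\mathbb EW^{2p}\le(4\mathcal N_\Sigma(t)/e)^p$. Markov's inequality shows that $W^2\le4\mathcal N_\Sigma(t)$ with probability at least $1-e^{-p}\ge1-\delta$.

**Step 3: conclusion.** We have $I-\widehat\Pi_\ell\preceq(\widehat\lambda_{\ell+1}+t)(\widehat\Sigma+tI)^{-1}$. On the event of Step 2, (1) and (3) therefore give

$$R_{\widehat\Sigma,\ell,0}\le4(\widehat\lambda_{\ell+1}+t)^2\mathcal N_\Sigma(t),\qquad t\,R_{\widehat\Sigma,\ell,1}\le3(\widehat\lambda_{\ell+1}+t)^2\mathcal N_\Sigma(t).$$

Proposition 3.1(i) completes the proof. $\square$

### C.2 Proof of Corollary 3.6

Work on the event of Proposition 3.1(ii). The min–max principle gives $\widehat\lambda_{\ell+1}\le\lambda_{\ell+1}+2\kappa^2\sqrt{\tau/n}$, which proves the first statement.

For the second, put $t=\ell^{-\beta}$. Summing the eigenvalues gives

$$R_{\Sigma,\ell,s}\asymp\ell t^{2-s},\qquad \mathcal N_\Sigma(t)\le\ell+t^{-1}\sum_{j>\ell}\lambda_j\lesssim\ell.$$

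Since $\tau/n\le\ell t^2$, Proposition 3.1(ii) yields $R_{\widehat\Sigma,\ell,0}\lesssim\ell t^2$, and (3) then yields $R_{\widehat\Sigma,\ell,1}\lesssim\ell t$. By Proposition 3.1(i), $R_{\widehat\Sigma,\ell,s}\lesssim\ell t^{2-s}$. Theorem 2.1 supplies the matching lower bound. $\square$
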